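# Maximal Certified Evaluation of Optimization Formulations: From Symmetric to Cyclic Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

A generated optimization model can be graded by testing whether it equals a reference up to reordering variables and constraints. Wang et al. (2026) showed that Weisfeiler-Lehman (WL) colors decide this question when both instances are symmetric decomposable (SD). We replace SD by a weaker condition, *cyclic decomposability* (CD), under which the same conclusion holds. The CD class contains every SD instance and every instance that WL identifies. It is also maximal: the conclusion fails as soon as one further instance is added. CD can be checked in $O(L\log L)$ arithmetic operations, where $L$ counts variables, constraints and nonzeros. These statements hold for both the weighted-sum and the counting version of WL, each with its own CD class. The check follows from a more general theorem. If the color classes of the reference are products of index sets and a cyclic time axis, linked by equality conditions or by two specified kinds of time window, then isomorphism with an arbitrary candidate can be decided within the same bound, without knowing the indexing.

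## 1. Introduction

Benchmarks for automated optimization modeling must decide whether a generated linear or mixed-integer program (LP/MILP) matches a reference. Wang et al. (2026) treat this as isomorphism of weighted bipartite graphs and compare WL colors. The comparison is fast, but it can accept a wrong formulation. Their main result (Theorem 3.3 of that paper, here called the *SD theorem*) excludes such errors when both instances are symmetric decomposable.

SD permits one kind of symmetry, namely $k$ mutually disconnected copies of a block attached to a fixed core. All nontrivial color classes must therefore have the same size. Two interchangeable index sets, or a uniform constraint on three consecutive periods, can already violate the condition.

Other guarantees for WL are known. The graphs that WL distinguishes from *all* non-isomorphic graphs were characterized by Arvind et al. (2017) and by Kiefer et al. (2015), who also treat edge colors. The SD theorem asks only that WL be complete *within* a class, and Coste et al. (2026) recently proved a statement of that kind for connected rooted outerplanar graphs. This raises the question of how large such a class can be while membership remains easy to check.

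There is a natural ceiling: the class can contain at most one isomorphism type from each WL-equivalence class. Representatives of these classes can be constructed efficiently (Otto, 1997; Kiefer et al., 2015). The difficulty is the check, because deciding whether an instance is isomorphic to its representative is itself an isomorphism problem, and one on which the WL colors agree. We choose representatives that include all SD instances and solve this problem for them in near-linear time. To our knowledge, no efficiently checkable class reaching the ceiling was known.

The contributions are the following.

- We extend the SD theorem to a class that is maximal under inclusion and checkable in time $O(L\log L)$ (Section 3.1).
- We give an $O(L\log L)$ isomorphism test between a *product decomposable* reference and an arbitrary candidate. This larger class allows crossed, nested and periodic indices (Sections 3.2 and 3.3).
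- We show that indexed models whose data tables have distinct entries are product decomposable, provided WL separates their families. We also obtain a maximal class of simple graphs that is recognizable in polynomial time (Section 4).

Earlier work, including the ideas used in the proofs, is discussed in Appendix A.

## 2. Background and Problem Formulation

### 2.1. Background

An instance $\mathcal P$ minimizes $\mathbf c^\top\mathbf x$ subject to $\mathbf A\mathbf x\circ\mathbf b$, where $\mathbf A\in\mathbb R^{m\times n}$ and a vector $\tau$ records integrality. Its *nodes* are the rows and columns of $\mathbf A$. The *feature* of a node records its side, together with $(b_i,\circ_i)$ for a row or $(c_j,\tau_j)$ for a column. We write $\mathcal P\sim\mathcal Q$ if some bijection of nodes preserves features and coefficients.

Instances are given sparsely and have size $L=m+n+\operatorname{nnz}(\mathbf A)$. Arithmetic and comparisons are exact and have unit cost.

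The WL test starts from the partition by features. It repeatedly splits a cell whose nodes have different *statistics* toward some cell. We consider two statistics of a node $x$ toward a set $X$:

- The **sum test** uses the sum of the coefficients between $x$ and $X$. This is the test of Wang et al., assuming no hash collisions.
- The **counting test** uses the multiset of nonzero coefficients between $x$ and $X$. This is the usual color refinement for edge-colored graphs.

A partition is *equitable* if nodes in one cell have the same feature and the same statistic toward every cell. Each test ends at its coarsest equitable partition, whose cells are the *color classes*. A *block* is the submatrix between a row class and a column class.

We write $\mathcal P\equiv\mathcal Q$ if the test, run on the disjoint union, gives both instances the same color distribution. The *quotient* of an equitable partition lists its cell sizes, features and statistics.

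**Fact 2.1.** *If $\mathcal P\equiv\mathcal Q$, then their color partitions have the same quotient, up to reordering. Conversely, suppose an equitable partition of $\mathcal Q$ has the same quotient as the color partition of $\mathcal P$. Then it is the color partition of $\mathcal Q$, and $\mathcal P\equiv\mathcal Q$.*

The first statement holds because the coloring of the union is equitable and restricts to the coloring of each part. For the second, induction on the rounds shows that corresponding cells always receive the same color.

### 2.2. Problem Formulation

**Definition 2.2 (Complete Class).** A class of instances is *WL-complete* if $\mathcal P\equiv\mathcal Q$ implies $\mathcal P\sim\mathcal Q$ for all of its members. An instance $\mathcal P$ is *identified* if this implication holds for every $\mathcal Q$.

**Definition 2.3 (Symmetric Decomposable Instance; Wang et al., 2026).** An instance is *SD* if its nodes of non-unique color can be split into groups such that each group contains exactly one node of each such color and no nonzero coefficient joins different groups.

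The SD theorem says that the SD class is WL-complete. We seek a checkable WL-complete class that contains it and has no proper WL-complete extension.

## 3. Methodology

### 3.1. A Maximal Sufficient Condition for Isomorphism Testing

Let $\succ$ be the order on $\mathbb R$ in which $0$ is the least element and the nonzero numbers keep their usual order.

**Definition 3.1 (Standard Pattern).** A function $f:\mathbb Z_g\to\mathbb R$ is a *standard pattern* if $g=1$ or it has one of the following forms, where $\alpha\ne\beta$.

1. *Point:* $f(0)=\alpha$ and $f=\beta$ elsewhere. If $g=2$, then $\alpha\succ\beta$.
2. *Band:* $f=\alpha$ on $\{-s,\dots,s\}$ and $f=\beta$ elsewhere, with $3\le 2s+1\le g-2$. If $g$ is even, then $\alpha\succ\beta$.
3. *Staircase:* $f$ takes at least three values, and $f(0)\succeq f(1)\succeq\dots\succeq f(g-1)$.

Any list of distinct values whose multiplicities have greatest common divisor $1$ is realized by exactly one standard pattern. This is clear for one value and for three or more. For two values, a multiplicity equal to $1$ gives a point. Otherwise at least one multiplicity is odd and gives a band, and both are odd exactly when $g$ is even.

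**Definition 3.2 (Cyclic Decomposable Instance).** Fix one of the two tests, and let $\mathcal P$ have color classes $X_a$ of sizes $n_a$. The *cyclic form* $C(\mathcal P)$ replaces each $X_a$ by a copy of $\mathbb Z_{n_a}$ with the same feature. Its block between row class $a$ and column class $b$ is
$$A_{xy}=f\big((x-y)\bmod g\big),$$
where $g$ and $f$ are obtained from the corresponding block of $\mathcal P$ as follows.

- *Sum test.* Let $\sigma$ be the sum of the entries of the block. Take $g=\gcd(n_a,n_b)$, $f(0)=\sigma g/(n_an_b)$, and $f=0$ elsewhere.
- *Counting test.* Let $\rho_w$ be the fraction of entries of the block equal to $w$. Let $g$ be the least common denominator of these fractions, and let $f$ be the standard pattern that takes each value $w$ exactly $g\rho_w$ times.

The instance is **cyclic decomposable** (CD) if $\mathcal P\sim C(\mathcal P)$.

In the counting case, equitability makes $n_a\rho_w$ and $n_b\rho_w$ integers. So $g$ divides $n_a$ and $n_b$, and the block is well defined.

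**Theorem 3.3.** *The following hold for each of the two tests.*

1. *If $\mathcal P_1$ and $\mathcal P_2$ are CD, then $\mathcal P_1\equiv\mathcal P_2\iff\mathcal P_1\sim\mathcal P_2$.*
2. *Every SD instance and every identified instance is CD. Some CD instances are neither.*
3. *Every instance is WL-equivalent to a CD instance. Hence no class strictly containing the CD class is WL-complete.*
4. *Whether an instance of size $L$ is CD can be decided deterministically in time $O(L\log L)$.*

The proof is in Appendix B.5. Most of the work lies in item 4, which follows from Theorem 3.5 below.

**Remark (Maximal versus largest).** No WL-complete class contains all the others, since every single instance forms such a class. Maximality is therefore the strongest possible guarantee in terms of inclusion. Other maximal classes exist.

### 3.2. Instances with Crossed, Nested and Periodic Indices

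By item 3, any further extension needs a stronger procedure than one color comparison. We give such a procedure for the following class. Its color classes are always those of the counting test.

**Definition 3.4 (Product Decomposable Instance).** An instance is **product decomposable** (PD) if there are finite index sets $I_i$ and identifications of its color classes
$$X_a=\mathbb Z_{n_a}\times\prod_{i\in D_a}I_i\qquad(n_a\ge1)$$
with the following property. Write $t(x)$ for the first coordinate of $x$, called its *time*, and $x_E$ for its indices in a set $E$. For each nonconstant block $(a,b)$ there are a common divisor $g$ of $n_a,n_b$ and a set $E\subseteq D_a\cap D_b$ such that, with
$$Y=\mathbb Z_g\times\prod_{i\in E}I_i,\qquad \pi(x)=\big(t(x)\bmod g,\ x_E\big),$$
the block has one of two types.

- *Join:* $A_{xy}=\alpha$ if $\pi(x)=\pi(y)$, and $A_{xy}=\beta\neq\alpha$ otherwise. If $|Y|=2$, then $\alpha\succ\beta$.
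- *Window:* $A_{xy}=f\big((t(x)-t(y))\bmod g\big)$ if $x_E=y_E$, and $A_{xy}=0$ otherwise. Here $f$ is a band or a staircase.

The number of index sets, their sizes and the number of indices per class are unrestricted. Appendix C gives examples from assignment and rostering.

**Theorem 3.5.** *Let $\mathcal P$ be PD, let $\mathcal Q$ be arbitrary, and let $L$ be their total size. Algorithm 1 decides whether $\mathcal P\sim\mathcal Q$ in time $O(L\log L)$, and returns an isomorphism if there is one. It does not need the identifications of Definition 3.4.*

### 3.3. The Evaluation Algorithm

The set $Y$ and the map $\pi$ can be recovered from each block separately (Lemma B.1). For a window, one also recovers the division of $Y$ into *cycles* of length $g$, one for each value of $x_E$.

The **skeleton** $S(\mathcal P)$ is a colored digraph whose nodes are divided into *sorts*. The sorts are the color classes, the set $Y$ of each nonconstant block, and, for each window, a set containing one *name* per cycle. Each sort has its own color, determined by its role and by the WL colors of the classes involved. The skeleton has three kinds of connection:

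- an edge from each row and each column $x$ of a nonconstant block to $\pi(x)$;
- an edge from each cycle node to the name of its cycle;
- arcs $t\to t+1$ along each cycle, with the reverse arcs added when the pattern is a band.

An edge means a pair of opposite arcs. To *refine* a coloring of the skeleton is to apply ordinary color refinement, counting out-neighbors in each cell.

**Algorithm 1: Equivalence Detection without Backtracking**

**Require:** A reference $\mathcal P$ and a candidate $\mathcal Q$.

*Setup.* Run the counting test on the disjoint union. Build both skeletons and refine their union. If a skeleton cannot be built, return Not equivalent.

*Operation* $\mathrm{match}(x)$, for a node $x$ of $S(\mathcal P)$. Choose any node $y$ of $S(\mathcal Q)$ with the color of $x$, give $x$ and $y$ a new common color, and refine. If there is no such $y$, return Not equivalent.

1. Match every name of $S(\mathcal P)$.
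2. For each cycle $u$ of $S(\mathcal P)$ in turn, match a node $v_u$ from a currently smallest cell of $u$.
3. For each cycle $u$ in turn, match a neighbor of $v_u$ on $u$.
4. Match all remaining nodes of $S(\mathcal P)$.

*Output.* Return Equivalent if the matching restricts to an isomorphism $\mathcal P\to\mathcal Q$. Otherwise return Not equivalent.

**Remark (Certifying a reference).** A positive answer is correct on every input, because the isomorphism is verified. A negative answer needs a guarantee about the reference only. When its indexing is unknown, a one-time polynomial check can supply that guarantee (Proposition B.6).

## 4. Coverage Analysis

### 4.1. Indexed Models

Call an instance *indexed* if its variables and constraints come in families $X_a=\prod_{i\in D_a}I_i$ with the following two properties.

- The feature of $x\in X_a$ is an injective function of $x_{S_a}$, for some $S_a\subseteq D_a$.
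- Between a constraint family $a$ and a variable family $b$, either all coefficients vanish or
$$A_{xy}=\theta(x_S,y_T)\,\mathbf 1[x_E=y_E].$$
Here $E\subseteq D_a\cap D_b$, $S\subseteq D_a$ and $T\subseteq D_b\setminus E$, and the table $\theta$ is injective and nowhere zero. All four may depend on $(a,b)$.

Empty sets $S_a,S,T$ are allowed and give constants. A table with independent, continuously distributed entries is almost surely injective and nowhere zero.

**Proposition 4.1.** *An indexed instance is PD whenever the counting test gives different colors to nodes of different families.*

The sampling theorem of Wang et al. (their Theorem C.11) requires an independent continuous parameter for every variable. Proposition 4.1 allows any number of index sets that carry no data, such as identical machines and identical days.

### 4.2. General Graphs

**Corollary 4.2.** *There is an isomorphism-closed class of vertex-colored simple graphs that contains exactly one isomorphism type from each color refinement equivalence class. Membership can be decided in time $O(n^2\log n)$ for graphs on $n$ vertices.*

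Both results are proved in Appendix B.6.

## 5. Conclusion

The hypothesis of the SD theorem can be weakened until no further instance can be admitted, and the resulting condition can still be checked in near-linear time. With individualization, the same running time covers all product decomposable references.

The results are theoretical, and they concern equivalence under permutations only. They do not cover every symmetric model. In particular, Definition 3.4 does not allow arbitrary circulant blocks.

## A. Related Work

**Completeness of WL.** The closest work is that of Kiefer et al. (2015). Following the inversion theorem of Otto (1997), they construct a representative made of circulant blocks in every WL class of graphs. The cyclic form adapts their construction by reducing the modulus and centering two-valued patterns. Example C.4 explains the reason for this change. What is new here is the test for isomorphism with the representative.

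Kiefer et al. and Arvind et al. (2017) recognize identified graphs in near-linear time. This covers the WL classes that consist of a single isomorphism type, whereas the CD class meets every WL class. Coste et al. (2026) give a different WL-complete class. We do not claim that ours contains it.

**Isomorphism algorithms.** The known bounds for general graphs are superpolynomial (Babai, 2016; see also Hajiaghayi & JafariRaviz, 2026). Polynomial algorithms exist for circulant graphs (Evdokimov & Ponomarenko, 2004), and linear ones for matrices with the circular-ones property (Curtis et al., 2013). Our instances combine arbitrarily many blocks with different periods, and as a whole they need not have either form.

**Ideas used in the proofs.** Individualization without backtracking goes back to Tinhofer (1991). Verifying orbits by finding automorphisms, as in Proposition B.6, is standard in isomorphism solvers (McKay, 1981). Anders et al. (2024) use individualization to detect row-column symmetry. The maps in Lemma B.3 belong to the generalized wreath products of Bailey et al. (1983). The translations in Stage 2 of Lemma B.5 are a form of the flow-up classes of integer splines (Gilbert et al., 2013; Rose & Suzuki, 2021).

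## B. Equivalence Evaluation

### B.1. Building the Skeleton

We use the following consequence of Booth and Lueker (1976). Given a sparse $0/1$ matrix, one can find in linear time a circular order of the rows in which the ones of every column are consecutive, or report that there is none.

A *presentation* of a nonconstant block consists of a set $Y$ and a map $\pi$ that sends the rows onto $Y$ and the columns onto $Y$. For a window it also includes a division of $Y$ into $g$-cycles, undirected for a band and directed for a staircase. The block must satisfy the corresponding formula of Definition 3.4. Here "$x_E=y_E$" means that $\pi(x)$ and $\pi(y)$ lie on one cycle, and time differences are measured along that cycle.

**Lemma B.1.** *A nonconstant block between color classes of the counting test has at most one presentation, up to renaming $Y$. If the block has $z$ nonzeros, one can find the presentation, or report that there is none, in time $O(z\log z)$.*

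*Proof.* By equitability, every row and column of the block contains a nonzero. In either type, two rows are equal exactly when they have the same image in $Y$, and likewise for columns. Merge equal rows and equal columns by sorting. It remains to determine the bijection between rows and columns, and the cycles.

A merged join has two values, one of which occurs once per row. In a merged band window every value occurs at least twice per row. A staircase window has at least three values. So joins are distinguished from windows.

In a join, $\alpha$ is the value occurring once per row, with $\succ$ deciding when $|Y|=2$. Its positions give the bijection.

In a window, $f$ is nonzero at two consecutive residues. Hence the connected components of the nonzero entries are exactly the $g\times g$ submatrices belonging to the cycles. One row of a component gives the multiplicities of the values, and these determine $f$. We must label the rows and columns of each component by $\mathbb Z_g$ so that $A_{xy}=f(x-y)$.

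*Case 1: some nonzero value $w$ of $f$ has multiplicity $\ell\ge2$.* It occupies an arc of length $\ell\le g-2$. Shifting this arc by $d$, with $1\le d\le g/2$, removes $\min(d,\ell,g-\ell)$ of its elements. So two rows have consecutive labels exactly when they share $\ell-1$ columns of value $w$.

Thus the row labels are determined up to $t\mapsto\pm t+c$. They determine the column labels, because the columns are distinct. For a band, both signs work, with the same map applied to the columns. For a staircase only one sign works, since a reflection reverses the cyclic order of three or more values. This proves uniqueness.

To compute the labels, apply the circular-ones algorithm to the entries equal to $w$. In the order found, the $g$ columns give $g$ distinct arcs of length $\ell$, hence all such arcs. By the overlap criterion, this order is the required cycle. Try both directions, label each column by the position of its arc, and verify the formula.

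*Case 2: every nonzero value of $f$ has multiplicity one.* Then $f$ is a staircase, and $f(0)$ and $f(1)$ are nonzero. The entries equal to $f(0)$ give the bijection, and those equal to $f(1)$ give the successor map. Again verify the formula.

Apart from sorting, all steps take linear time. ∎

Three properties of skeletons follow.

- **(S1)** $S(\mathcal P)$ has size $O(L)$, since a nonconstant block has at least as many nonzeros as it has rows or columns.
- **(S2)** If $S(\mathcal P)$ exists and $\mathcal P\sim\mathcal Q$, then $S(\mathcal Q)$ exists and every isomorphism extends to the skeletons. This follows from uniqueness.
- **(S3)** Every automorphism of $S(\mathcal P)$ restricts to an automorphism of $\mathcal P$. Indeed, it preserves the classes, the maps $\pi$ and the cycles, and these determine the coefficients.

### B.2. Proof Preparation for Theorem 3.5

Let $\mathcal P$ be PD. The coordinates of Definition 3.4 are used only in the analysis.

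By Lemma B.1, every sort $a$ has the form $\mathbb Z_{n_a}\times\prod_{i\in D_a}I_i$, with $n_a=1$ for name sorts. The edges between two adjacent sorts form a projection $a\to b$, called a *link*, with $n_b\mid n_a$ and $D_b\subseteq D_a$. Let $H$ be the undirected graph of sorts and links.

Consider the partition of $S(\mathcal P)$ after any refinement in the algorithm. Call a set *closed* if it is a union of cells, and call a node *fixed* if it forms a cell by itself. Sorts are closed. The set of nodes with an arc into a closed set is closed. In particular, images and preimages of closed sets under links are closed.

**Digits and scopes.** The *digits* of a node $x$ of sort $a$ are its indices and, for each prime power $p^l\mid n_a$, the $l$-th lowest base-$p$ digit of $t(x)$. By the Chinese remainder theorem, a sort is the product of the ranges of its digits, and a link forgets some digits.

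The sorts possessing a given digit induce a subgraph of $H$. We call the vertex sets of its connected components the *scopes* of that digit. If $K$ is a scope containing the sort of $x$, let $x_K$ collect all digits of $x$ that have $K$ as a scope. Then a node of sort $a$ is a tuple $(x_K)_{K\ni a}$.

For a link $a\to b$, every scope containing $b$ also contains $a$, and the link forgets exactly the $x_K$ with $b\notin K$. Put
$$x[K]=(x_{K'})_{K'\supseteq K}.$$

**Lemma B.2.** *Let $K$ be a scope, let $v$ be a fixed node whose sort lies in $K$, and let $b\in K$. Then the set of nodes $y$ of sort $b$ with $y[K]=v[K]$ is closed.*

*Proof.* Take a walk inside $K$ that starts at the sort of $v$, visits every sort of $K$, and ends at $b$. Starting from $\{v\}$, take the image or preimage along each link of the walk. Every set obtained is closed. By induction, it consists of the nodes of the current sort that agree with $v$ on every scope containing all sorts visited so far. At the end of the walk, these are the scopes $K'\supseteq K$. ∎

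**Lemma B.3.** *Let $x$ and $y$ lie in one cell, of sort $b$. There is a sort-preserving permutation $\gamma$ of the nodes that commutes with all links, fixes all fixed nodes, and maps $x$ to $y$. It is an automorphism of $S(\mathcal P)$ if $b$ is a name sort, or if all cycle nodes are fixed.*

*Proof.* For each scope $K\ni b$, let $\tau_K$ exchange the values $x_K$ and $y_K$. For any node $z$, define
$$(\gamma z)_K=\begin{cases}\tau_K(z_K)&\text{if }b\in K\text{ and }z_{K'}=x_{K'}\text{ for all }K'\supsetneq K,\\ z_K&\text{otherwise.}\end{cases}$$
The rule for $K$ reads only scopes containing $K$. So $\gamma$ commutes with links, and it can be inverted by working from larger scopes to smaller ones. Clearly $\gamma x=y$.

Let $v$ be fixed, and suppose the first case applies to $v$ at $K$. Then $v[K']=x[K']$ for every $K'\supsetneq K$. Since $x$ and $y$ share a cell, Lemma B.2 gives $v[K']=y[K']$ for these scopes too. Applying Lemma B.2 to $K$ now shows that $v_K=x_K$ if and only if $v_K=y_K$. Hence $\tau_K$ fixes $v_K$, and $\gamma v=v$.

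It remains to consider the cycle arcs. They are preserved if all cycle nodes are fixed. If $b$ is a name sort, then the scopes containing $b$ carry no time digits. In that case $\gamma$ neither reads nor changes time, so it again preserves the arcs. ∎

**Slices.** Suppose Stage 1 is finished, so that all names are fixed. Call a scope *named* if it contains a name sort. Named scopes carry no time digits, and any scope containing a named scope is named. Divide each sort into *slices* according to the values $x_K$ on its named scopes.

For a named scope $K$, every possible value of $x[K]$ is attained by a name. Lemma B.2 therefore shows that slices are closed.

A slice $u$ is the product of $\mathbb Z_{n_u}$ and the remaining index sets, where $n_u$ is the period of its sort. A link maps each slice onto a slice. Each cycle is a slice, because all indices of its sort are shared with the adjacent name sort.

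Let $\Gamma$ be the graph that joins each slice to its images under links. For a prime power $q>1$, let $\Gamma_q$ be the subgraph induced by the slices $u$ with $q\mid n_u$. For such a slice, write
$$u(r,q)=\{x\in u:\ t(x)\equiv r\pmod q\}.$$

**Lemma B.4.** *If $u$ and $w$ lie in one component of $\Gamma_q$ and $u(r,q)$ is closed, then $w(r,q)$ is closed.*

*Proof.* For a link $s\to s'$ within $\Gamma_q$, the image of $s(r,q)$ is $s'(r,q)$. The preimage of $s'(r,q)$ meets the closed set $s$ in $s(r,q)$. Apply these two facts along a path from $u$ to $w$. ∎

Finally, suppose we permute time on each slice and leave all indices unchanged. The result is an automorphism fixing all names, provided that:

- the permutations commute with reduction along links; and
- on each cycle the permutation is a translation or, if the cycle is undirected, a reflection.

We will specify such permutations separately on each $p$-primary component of $\mathbb Z_{n_u}$.

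### B.3. Proof of Theorem 3.5

**Lemma B.5.** *Let $\mathcal P$ be PD. Whenever Algorithm 1 calls $\mathrm{match}(x)$, the cell of $x$ in $S(\mathcal P)$ is an orbit of the group of automorphisms fixing all previously matched nodes.*

*Proof.* These automorphisms preserve every cell, so only transitivity needs proof.

**Stage 1.** Apply Lemma B.3 to a name sort.

**Stage 2.** Call a cycle $u$ *based* once $v_u$ has been matched, and let $r_u\in\mathbb Z$ represent $t(v_u)$. On a based directed cycle, all nodes are fixed. On a based undirected cycle, the set of nodes at any given distance from $v_u$ is closed. In both cases,
$$u(r_u,q)\text{ is closed for every prime power }q\mid n_u.\tag{1}$$

Let $w$ be the next cycle. Let $h$ be the least common multiple of the prime powers $q$ for which $w$ is connected to a based cycle in $\Gamma_q$, with $h=1$ if there are none. Then $h\mid n_w$.

By (1) and Lemma B.4, for each maximal prime power $q\mid h$, some residue class modulo $q$ is closed in $w$. Intersecting these classes shows that *some residue class modulo $h$ is closed in $w$*.

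We next extend the translation of $w$ by $h$ to an automorphism. For a prime $p$, let $p^l$ be the exact power of $p$ dividing $h$. If $p^{l+1}\mid n_w$, let $\Delta_p$ be the component of $w$ in $\Gamma_{p^{l+1}}$. By the definition of $h$, it contains no based cycle. Add $h$ to the $p$-primary component of time on every slice in $\Delta_p$.

This operation respects the links inside $\Delta_p$. A link with exactly one end in $\Delta_p$ has its target outside, and the $p$-part of the target's period divides $h$. So these links are respected too.

Composing over all such primes gives an automorphism that fixes all matched nodes and translates $w$ by $h$. Thus every cell in $w$ is a union of residue classes modulo $h$, and at least one cell is a single class. Every smallest cell is therefore a single class, on which the powers of the translation act transitively.

**Stage 3.** Now every cycle is based. Call a cycle *discrete* if all its nodes are fixed, and *open* otherwise. For a discrete cycle there is nothing to prove.

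An open cycle $u$ is undirected, and its cells are exactly the sets with times $\{r_u+j,\,r_u-j\}$. To see this, suppose one such pair were split. Walking from it back toward $v_u$ would fix a neighbor of $v_u$, and then the whole cycle.

*Claim.* Let $q\ge3$ be a prime power. Let $u$ be an open cycle, and let $u'$ be a cycle in the same component of $\Gamma_q$. Then $u'$ is open and $2r_u\equiv2r_{u'}\pmod q$.

By (1) and Lemma B.4, the set $u(r_{u'},q)$ is closed. It is therefore invariant under $t\mapsto2r_u-t$, which gives the congruence. If $u'$ were discrete, the same argument would apply with $r_{u'}+1$ in place of $r_{u'}$. This would force $q\mid2$, and the claim follows.

We now reflect all open cycles at once. Order the open cycles arbitrarily and fix a prime $p$. For a slice $s$ and an open cycle $u$, let $\lambda(s,u)$ be the largest power $q\ge3$ of $p$ such that $s$ and $u$ lie in one component of $\Gamma_q$. Put $\lambda(s,u)=0$ if there is none.

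If $\lambda(s,\cdot)$ vanishes identically, leave the $p$-primary component of time on $s$ unchanged. Otherwise take the first $u$ maximizing $\lambda(s,u)$, and apply $t\mapsto2r_u-t$ to that component.

Consider a link $s\to s'$, and let $q$ be the $p$-part of $n_{s'}$. The maps on $s$ and $s'$ agree modulo $q$ in each of the three possible cases.

- If $q\le2$, both maps are the identity modulo $q$.
- If $q\ge3$ and the component of $s,s'$ in $\Gamma_q$ contains an open cycle, then both maximizers lie in that component. The maps agree by the claim.
- If $q\ge3$ and that component contains no open cycle, then $\lambda(s,\cdot)=\lambda(s',\cdot)$. The same rule is used on both slices.

Combine these maps over all primes. By the claim, $\lambda(s,\cdot)$ vanishes when $s$ is a discrete cycle, so discrete cycles are fixed pointwise.

Let $s$ be an open cycle, and let $q$ be the $p$-part of $n_s$. If $q\ge3$, then $\lambda(s,s)=q$, so the chosen maximizer $u$ satisfies $2r_u\equiv2r_s\pmod q$. If $q\le2$, the identity agrees with $t\mapsto2r_s-t$ modulo $q$. Hence the combined map is the reflection of $s$ about $v_s$.

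Every node matched so far is a name, a node $v_u$, or a node of a discrete cycle. The automorphism just constructed fixes all of them, and it exchanges the two neighbors of $v_s$ on every open cycle $s$.

**Stage 4.** After Stage 3 all cycle nodes are fixed, so Lemma B.3 applies. ∎

*Correctness of Algorithm 1.* A positive answer is verified directly, so suppose $\mathcal P\sim\mathcal Q$. We show by induction that some skeleton isomorphism $\phi$ sends every matched node to its partner. Initially this is (S2).

Such a $\phi$ preserves the current colors. When $\mathrm{match}(x)$ is called, a partner $y$ therefore exists, and $\phi^{-1}(y)$ lies in the cell of $x$. By Lemma B.5, some automorphism $\gamma$ fixes the earlier matched nodes and maps $x$ to $\phi^{-1}(y)$. Replace $\phi$ by $\phi\gamma$.

The final matching is thus the extension of an instance isomorphism, composed with an automorphism of $S(\mathcal P)$. By (S3), it restricts to an isomorphism $\mathcal P\to\mathcal Q$. Together with the running time in Appendix B.4, this proves Theorem 3.5. ∎

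### B.4. Complexity Analysis

Color refinement on a digraph with $\nu$ nodes and $\mu$ arcs takes time $O((\nu+\mu)\log\nu)$. The same bound holds for an entire branch of individualizations and refinements (Berkholz et al., 2017, Theorem 9 and Section 3.4). The reason is that a node is reused in a splitting set only after its cell has halved in size. This remains true when a pair of nodes is split off.

The counting test reduces to color refinement by subdividing each edge with a node colored by its coefficient. By Lemma B.1 and (S1), the skeletons are built in time $O(L\log L)$ and have size $O(L)$.

Partners are found in constant time if each cell stores its two sides separately. Stage 2 scans each cycle once, and the final verification needs one sort. Hence Algorithm 1 runs in time $O(L\log L)$.

**Proposition B.6.** *Break ties on the reference side of Algorithm 1 by a fixed order. There is an $O(L^3\log L)$ test that accepts every PD instance. Whenever it accepts $\mathcal P$, Algorithm 1 is correct on $(\mathcal P,\mathcal Q)$ for every $\mathcal Q$.*

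*Proof.* Reject if $S(\mathcal P)$ does not exist. Otherwise, the sequence $x_1,x_2,\dots$ of nodes to be matched depends only on $\mathcal P$.

For every $j$ and every $y$ in the cell of $x_j$ at that step, run the algorithm on $(\mathcal P,\mathcal P)$. Use the partners $x_1,\dots,x_{j-1},y$ first, and arbitrary partners afterward. Accept if all $O(L^2)$ runs end in skeleton automorphisms.

Acceptance establishes the conclusion of Lemma B.5. Apart from the existence of the skeleton, this is the only consequence of PD used in the correctness proof. That proof also shows that every run succeeds when $\mathcal P$ is PD. ∎

### B.5. Proof of Theorem 3.3

In a block of $C(\mathcal P)$, each residue modulo $g$ occurs as $x-y$ exactly $n_b/g$ times in every row and $n_a/g$ times in every column. So the sets $\mathbb Z_{n_a}$ form an equitable partition with the quotient of $\mathcal P$. By Fact 2.1, they are the color classes of $C(\mathcal P)$. Since the construction uses only the quotient,
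$$C(\mathcal P)\equiv\mathcal P,\qquad\text{and}\qquad\mathcal P\equiv\mathcal Q\ \Longrightarrow\ C(\mathcal P)\sim C(\mathcal Q).\tag{2}$$

*Item 1.* If $\mathcal P_1\equiv\mathcal P_2$ and both are CD, then $\mathcal P_1\sim C(\mathcal P_1)\sim C(\mathcal P_2)\sim\mathcal P_2$. The converse holds for all instances.

*Item 2.* Identified instances are CD by (2). Let $\mathcal P$ be SD with $k$ groups, and label the nodes of the $j$-th group by $j\in\mathbb Z_k$.

By equitability, a block involving a singleton class is constant. Every other block is diagonal, and equitability makes its diagonal constant. These are exactly the blocks prescribed by Definition 3.2, so $\mathcal P$ is CD. This description also shows that an instance that is SD for the sum test has the same color classes under both tests, so it is CD for both. Example C.1 gives the strict inclusion.

*Item 3.* By (2), $C(C(\mathcal P))\sim C(\mathcal P)$. So $C(\mathcal P)$ is a CD instance that is WL-equivalent to $\mathcal P$. A strictly larger class contains some non-CD instance $\mathcal P$ together with $C(\mathcal P)$. These two are WL-equivalent and not isomorphic.

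*Item 4.* We first show that $C(\mathcal P)$ is PD. Adding $1$ to every label is an automorphism, so the counting test cannot split the sets $\mathbb Z_{n_a}$. It separates different sets, because the chosen test does and the counting test refines the sum test. These sets are thus the color classes required by Definition 3.4. Each block is constant, a join or a window, with no index sets.

To decide CD, first compute the color classes of $\mathcal P$. For the counting test, this takes time $O(L\log L)$ by Appendix B.4. For the sum test, the coarsest sum-equitable refinement of a partition of a real-weighted graph can be computed within the same bound (Valmari & Franceschinis, 2010; see also Wißmann et al., 2020).

Next, compute from the quotient the number of nonzeros of $C(\mathcal P)$, and reject if it differs from that of $\mathcal P$. Otherwise $C(\mathcal P)$ has size $L$. Construct it, and run Algorithm 1 with reference $C(\mathcal P)$ and candidate $\mathcal P$. Theorem 3.5 gives correctness and the time bound. ∎

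### B.6. Proofs of Proposition 4.1 and Corollary 4.2

*Proof of Proposition 4.1.* In each family $a$, mark the indices in $S_a$. For each pair $(a,b)$ with nonzero coefficients, mark $S$ in $a$ and $T$ in $b$. Then close the marking under the following rule: an index in the set $E$ of such a pair that is marked in one of $a,b$ is also marked in the other.

Nodes of equal color agree on their marked indices. For the initial marks, this follows from injectivity, since a row of such a pair sees only values $\theta(x_S,\cdot)$ and a column sees only values $\theta(\cdot,y_T)$. The rule preserves the property, because nodes of equal color have neighbors of equal color in the other family, and neighbors agree on $E$.

Now split each family according to its marked indices. Each part is a product of the unmarked index sets and has a constant feature. The submatrix between two parts is either constant or a join, with $\beta=0$, on the unmarked indices of $E$. This partition is equitable, so it is the color partition. It satisfies Definition 3.4 with all $n_a=1$. ∎

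*Proof of Corollary 4.2.* Let $G$ have color classes $X_a$ of sizes $n_a$, and let $d_a$ be the degree of the graph induced on $X_a$. If $d_a$ is odd, then $n_a$ is even. So by complementing inside some classes, according to a rule depending only on $(n_a,d_a)$, we may assume that $d_a\le1$, or that $d_a$ is even and at most $n_a-3$.

Build a graph on the sets $\mathbb Z_{n_a}$ as follows.

- Between different classes, use the counting patterns of Definition 3.2. They take at most two values and satisfy $f(-t)=f(t)$, so the order of the classes is irrelevant.
- Inside a class with $d_a=1$, join $t$ to $t+n_a/2$.
- Inside any other class, join $t$ to $t\pm1,\dots,t\pm d_a/2$.

Undoing the complementations gives a graph $C(G)$ with the quotient of $G$, and $C(G)$ depends only on that quotient. As in Appendix B.5, the graphs with $G\sim C(G)$ include exactly one isomorphism type from each equivalence class.

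To test membership, encode each of the two complemented graphs as an instance with matrix
$$\begin{pmatrix}M+I&I\\ I&I\end{pmatrix},$$
where $M$ is its adjacency matrix. Let the features record the class of a vertex and which of its four copies a node is. The three identity matrices force an isomorphism to act in the same way on all four copies. So isomorphisms of the encodings are exactly the class-preserving isomorphisms of the graphs.

In the encoding of $C(G)$, the color classes are the copies of the sets $\mathbb Z_{n_a}$, and every block is constant, a point pattern or a band. This encoding is therefore PD. Theorem 3.5 applies with $L=O(n^2)$. ∎

## C. Examples

**Example C.1 (CD, but neither SD nor identified).** Take a $2\times2$ all-ones system whose four nodes have distinct features. Form the disjoint union of two copies of it and three copies of a second such system with four new features. For both tests, this instance is CD. It has color classes of sizes $2$ and $3$, so it is not SD. Replacing the first two $4$-cycles by one $8$-cycle with the same features preserves the quotient, so it is not identified.

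For the counting test, a connected example is the covering problem
$$\min\sum_{t\in\mathbb Z_7}x_t\quad\text{s.t.}\quad x_{t-1}+x_t+x_{t+1}\ge1\quad(t\in\mathbb Z_7).$$
Its only block is a band, so it is CD. It is not SD. It is WL-equivalent to the non-isomorphic covering problem of the Fano plane.

**Example C.2 (A summation over the wrong index).** Take variables $x_{ij}$ with $1\le i,j\le k$, where $k\ge2$, and give them equal features. The reference has constraints $\sum_jx_{ij}=1$ for all $i$ and $\sum_ix_{ij}\le1$ for all $j$. A faulty candidate replaces the second family by $\sum_jx_{ij}\le1$ for all $i$.

The two instances are WL-equivalent, although only the reference is connected. Both are PD, and Algorithm 1 separates them.

**Example C.3 (Periodic rostering).** Let $x_{e,t}$ be variables with equal features, for employees $e$ and days $t\in\mathbb Z_n$, where $n\ge5$. Impose
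$$x_{e,t-1}+x_{e,t}+x_{e,t+1}\le2,\qquad\sum_ex_{e,t}\ge r.$$
The first family gives a window that shares the employee index, and the second gives a join on time. The instance is PD.

**Example C.4 (Why bands are centered).** Let $g\ge4$ be even, and let $A_{xy}=1$ exactly when $x-y\in\{0,1\}$ modulo $g$. Blocks of this kind occur in the representatives of Kiefer et al. (2015). The map $(x,y)\mapsto\big((-1)^\epsilon x+c,\ (-1)^\epsilon y+c'\big)$, with $\epsilon\in\{0,1\}$, preserves the block exactly when $c-c'\equiv\epsilon\pmod g$.

Modulo $2$, this is an equation in three unknowns, of the kind underlying the construction of Cai et al. (1992). For a centered band the condition is simply $c\equiv c'\pmod g$. This is what allows Algorithm 1 to settle translations in Stage 2 and reflections separately in Stage 3.
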